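# Huge SOS coefficients, just by plugging in points

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Donnell exhibited a quadratic system in $2n$ explicitly bounded variables, and a linear polynomial $p_n$, such that $p_n\ge 0$ has a degree-2 Sum-of-Squares (SOS) proof but every degree-2 SOS proof of $p_n\ge -.01$ takes $\Omega(2^n)$ bits.

This note gives a shorter proof of that theorem, for the same system and the same error. Evaluating the certificate at two points shows that each multiplier in a certain chain is at least $.6$ times the square of the previous one. The squares are never decomposed, and neither the error nor the "Archimedean" constraints need a separate argument.

**Keywords and phrases** Sum-of-Squares, bit-complexity

## 1 Introduction

Say we want to certify that $p\ge\theta$ wherever some polynomial constraints $q_j\ge0$ and $h_k=0$ hold. A *degree-$d$ SOS proof* is an identity

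$$p-\theta=\sigma+\sum_j \sigma_jq_j+\sum_k\lambda_kh_k,$$

where $\sigma$ and the $\sigma_j$ are sums of squares, the $\lambda_k$ are arbitrary polynomials, and every summand has degree at most $d$. Searching for one is a semidefinite program (SDP), of polynomial size when $d$ is fixed. O'Donnell [5] showed that every solution may nonetheless be exponentially long. This happens for $d=2$, with all variables constrained to $[-1,1]$, and with a constant additive error allowed.

**What is known.** The source of the blowup is repeated squaring, as in the classical SDP attributed to Khachiyan and to Ramana; see Pataki and Touzov [6] for a general study. O'Donnell's proof first removes cross-terms to bring the squares into a block form. It then attaches six parameters to each block, relates them by three Cauchy–Schwarz inequalities, and compares coefficients. The argument is developed in three stages: exact, approximate, and approximate with bounds on the variables.

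The closest later work is by Raghavendra and Weitz [7, Section 5.1]. They keep only the squaring constraints of the example and consider the inequality $y_1\le\epsilon$. They bound the last multiplier using a linear functional, which amounts to evaluation at one almost-feasible point. They also construct a Boolean example, which Hakoniemi [4] extended to refutations. These results concern different systems, and O'Donnell's system has no suitable almost-feasible point (see Section 3). For conditions that guarantee small coefficients, see [7, 3, 2].

**Question.** Can O'Donnell's theorem itself be proved just by evaluating the certificate?

It can, if we use the points in pairs. The example, the upper bound, and the goal of a squaring recurrence are from [5]. The idea of evaluating at infeasible points is from [7], and substitution has also been used to bound coefficients from above [1, Appendix A]. The contribution here is the two-point cancellation in Section 2.1. No outside result is needed.

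## 2 Huge coefficients, one column at a time

The system has indeterminates $x_1,\dots,x_n,y_1,\dots,y_n$. We call $(x_i,y_i)$ the $i$th *column*. Writing $y_{n+1}=0$, the constraints are

$$x_i^2=x_i,\qquad 2x_iy_i=y_i,\qquad y_i^2=y_{i+1}\qquad(1\le i\le n),\tag{K}$$

together with $x_i^2\le1$ and $y_i^2\le1$. The polynomial is

$$p_n=x_1+\dots+x_n-2y_1.$$

Every constraint is quadratic, so in a degree-2 proof every multiplier is a constant. Thus a degree-2 SOS proof of $p_n\ge-\epsilon$ is an identity

$$p_n+\epsilon+\sum_{i=1}^n\Big[a_i(x_i^2-x_i)+b_i(2x_iy_i-y_i)+c_i(y_i^2-y_{i+1})\Big]=\sigma+\sum_{i=1}^n\Big[D_i(1-x_i^2)+E_i(1-y_i^2)\Big],\tag{1}$$

with $a_i,b_i,c_i$ real, $D_i,E_i\ge0$, and $\sigma$ a sum of squares of affine functions. (Treating each equation as two inequalities gives the same form.) Put $c_0=2$. Grouped by columns, the left side of (1) is $\epsilon+\sum_i f_i(x_i,y_i)$, where

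$$f_i(u,v)=u-c_{i-1}v+c_iv^2+a_i(u^2-u)+b_i(2u-1)v.\tag{2}$$

To see that a proof exists, take $c_i=2^{2^i}$, $a_i=1$, $b_i=-c_{i-1}$ and $D_i=E_i=0$. Then $f_i(u,v)=(u-c_{i-1}v)^2$, so (1) holds with

$$\sigma=\epsilon+\sum_{i=1}^n(x_i-c_{i-1}y_i)^2.$$

This is O'Donnell's certificate. For $\epsilon=0$, and for $\epsilon=(.1)^2$, it takes $O(2^n)$ bits.

### 2.1 Two points are enough

Now take any identity (1) with $\epsilon\le.01$. Its right side is nonnegative on $[-1,1]^{2n}$. Setting every column but the $i$th to zero, we get

$$\epsilon+f_i(u,v)\ge0\qquad\text{for all }u,v\in[-1,1].$$

Assume $c_{i-1}\ge2$, as is the case for $i=1$. Let $t=1/c_{i-1}$, and plug in $(1,t)$ and $(0,t/2)$:

$$\epsilon+c_it^2+b_it\ge0,\qquad\qquad \epsilon-\tfrac12+\tfrac14c_it^2-\tfrac12b_it\ge0.$$

Adding twice the second inequality to the first cancels $b_i$ and leaves $\frac32c_it^2\ge1-3\epsilon$. That is,

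$$c_i\ \ge\ \big(\tfrac23-2\epsilon\big)c_{i-1}^2\ \ge\ .6\,c_{i-1}^2.\tag{3}$$

In particular $c_i\ge2$, so by induction (3) holds for every $i$. Since $.6c_i\ge(.6c_{i-1})^2$ and $.6c_0=1.2$, we conclude that

$$c_n\ge1.2^{\,2^n}.\tag{4}$$

So the multiplier $c_n$ alone takes $\Omega(2^n)$ bits.

### 2.2 Even if the multipliers are left out

One might work modulo (K) and record only the sum of squares. This does not help: by (1), the coefficient of $y_n^2$ in $\sigma$ is $c_n+E_n\ge1.2^{2^n}$. The same number is a diagonal entry of the Gram matrix of $\sigma$ in the monomial basis. And if $\sigma=\sum_jw_j\ell_j^2$ is given as a list of rational weights and affine functions, using $L$ bits in all, then that coefficient is at most $L\cdot2^{3L}$. So again $L=\Omega(2^n)$. We have proved:

▶ **Theorem 1** (O'Donnell [5]). *The inequality $p_n\ge0$ has a degree-2 SOS proof from* (K) *and the constraints $x_i^2\le1$, $y_i^2\le1$. With rational coefficients written in binary, the shortest degree-2 SOS proof of $p_n\ge-.01$ from these constraints has bit-complexity $\Theta(2^n)$.*

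## 3 Discussion

The proof is complete, and the following remarks only explain it.

**Why one point is not enough.** Consider the identity

$$y_1=(2x_1-1)(2x_1y_1-y_1)-4y_1(x_1^2-x_1).$$

It shows that a point of $[-1,1]^{2n}$ satisfying each equation of (K) to within $\delta$ has $|y_1|\le7\delta$. Such a point also has $x_i\ge-\delta$ for all $i$, and hence $p_n\ge-(n+14)\delta$. So no point with doubly exponentially small constraint error violates $p_n\ge-.01$ for large $n$, and the one-point argument of [7] does not carry over.

The two points of Section 2.1 each violate $2x_iy_i=y_i$, but in opposite directions, so the violations cancel. We could also cancel them with the symmetric pair $(1,t)$, $(0,t)$. That gives only $c_i\ge(\frac12-\epsilon)c_{i-1}^2$, which just fails to force growth from $c_0=2$. This is the reason for using $t/2$.

**What was used.** To reach (4) we needed only that the right side of (1) is nonnegative on $\{0,1\}^n\times[0,1]^n$. Thus (4) still holds if $\sigma,D_i,E_i$ are sums of squares of any degree and the $a_i$ are arbitrary polynomials, provided the $b_i$ and $c_i$ remain constants. Some such proviso is necessary, because the example has small proofs of degree 4, as noted in [7].

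Also, $.01$ can be replaced in the $\Omega(2^n)$ bound by any fixed $0\le\epsilon<\frac1{12}$. In that range $\gamma=\frac23-2\epsilon$ exceeds $\frac12$, and the same induction gives $\gamma c_n\ge(2\gamma)^{2^n}$.

**The dual picture.** A remark following the theorem in [5] offers $x_i=0$, $y_i=2^{-2^i}$ as an almost-feasible solution of the dual SDP. That point violates $2x_1y_1=y_1$ by $\frac14$, a slip that does not affect the theorem. Mixing pairs of points like ours gives a replacement.

Let $s_i=(.9)^{2^{i-1}}$. Start at the origin and select column $i$ with probability $2^{-i}$, selecting no column with the remaining probability $2^{-n}$. Set the selected column to $(1,\frac23s_i)$ with probability $\frac13$, and to $(0,\frac13s_i)$ otherwise. Then

$$\mathbf E[x_i^2]=\mathbf E[x_i]=\tfrac13\,2^{-i},\qquad \mathbf E[2x_iy_i]=\mathbf E[y_i]=\tfrac49\,2^{-i}s_i,\qquad \mathbf E[y_i^2]=\tfrac29\,2^{-i}s_i^2.$$

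Every constraint therefore holds in expectation except $y_n^2=0$, which is off by less than $(.9)^{2^n}$. Yet $\mathbf E[p_n]<\frac13-\frac25=-\frac1{15}$.

## 4 Conclusion

In O'Donnell's example, the huge multiplier is forced by the nonnegativity of the certificate at $2n$ points of the box, chosen in terms of its own multipliers. As long as the equations (K) are multiplied only by constants, any other sound way of certifying nonnegativity on the box would face the same bound (4).
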